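# Exact loss of the tempered graphical horseshoe posterior under a hidden common factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical horseshoe is designed for sparse precision matrices, but data often share an unobserved common factor, which makes the precision matrix dense and nearly singular. We determine how the posterior behaves in this case when the dimension $p$ is proportional to the sample size $n$. The prior is the fully specified horseshoe, restricted only by positive definiteness and an upper bound on the spectrum, and the likelihood is raised to a power $\alpha$. For equicorrelated data and $\alpha<1$, the squared Frobenius error of a posterior draw is asymptotic to $1.3069\ldots\,p/\sqrt{\alpha(1-\alpha)n}$. The best power is therefore $1/2$, and the ordinary posterior loses a further factor $\sqrt{\log n}$. For the posterior mean the effect is polynomial: its Kullback–Leibler loss is $n^{1-1/(2\alpha)+o(1)}$ for $\alpha>1/2$ and at most polylogarithmic for $\alpha<1/2$. The results extend to unequal loadings, and the likelihood is correctly specified throughout.

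## 1 Introduction

A Gaussian graphical model describes conditional independence through the zeros of a precision matrix. In finance, genomics and neuroimaging, however, one unobserved variable often influences every measurement. The observed graph is then complete. Each edge is far too weak to detect, yet together the edges account for a fixed share of the variance.

Chandrasekaran et al. (2012) handle this by adding a low-rank term to the model. Purely sparse methods remain in wide use, and Heinävaara et al. (2016) show that $\ell_1$ methods can fail badly on ill-conditioned covariances.

On the Bayesian side, Li et al. (2019) built the graphical horseshoe from the prior of Carvalho et al. (2010). Contraction theorems for this and related priors concern sparse, well-conditioned truths (Banerjee and Ghosal, 2015; Sagar et al., 2024). Mai (2024) treats the tempered posterior with a half-Cauchy global scale, using the theory of Bhattacharya et al. (2019) and Alquier and Ridgway (2020), and states oracle inequalities for truths that are not sparse. These are upper bounds, so they cannot show that one temperature is better than another.

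The simulations in Mai (2024) contain an unexplained observation. For sparse Gaussian data, passing from $\alpha=1$ to $\alpha=1/2$ changes little. For equicorrelated Gaussian data, it divides the error by about four. We therefore ask: *what does the graphical horseshoe do with a common factor, and why should tempering help when the likelihood is correct?*

We show that the posterior imitates the factor by a random sparse graph, and we compute the resulting loss with its constant. For $\alpha<1/2$ the spurious edges average out in the posterior mean. For $\alpha>1/2$ too many of them attach to the largest noise correlations, and they survive averaging. We know of no earlier sharp rate or constant for a graphical shrinkage posterior at a dense truth.

Section 2 describes the model and the posterior. Section 3 states the results, Section 4 compares them with the published simulation, and Section 5 concludes. Proofs are in Appendix A.

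## 2 Problem and method

*Notations.* We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $|\cdot|$ for the Euclidean norm. The Kullback–Leibler divergence is $\mathcal K$, and $P_\Omega=\mathcal N(0,\Omega^{-1})$. Put $L=\log n$. The symbol $\tilde O(x)$ denotes a quantity bounded in absolute value by $L^Cx$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. Vectors indexed by the $d=p(p-1)/2$ edges $e=\{i,j\}$ are identified with symmetric matrices having zero diagonal.

### 2.1 Model

The rows of $Y\in\mathbb R^{n\times p}$ are independent with law $P_{\Omega_0}$. As in Mai (2024), the diagonal of $\Omega_0$ is known and equal to one.

### 2.2 Method

The prior $\Pi_{HS}$ on the off-diagonal entries is
$$\omega_e\mid\lambda_e,\tau\sim\mathcal N(0,\lambda_e^2\tau^2),\qquad \lambda_e\sim{\rm Ca}_+(0,1),\qquad\tau\sim{\rm Ca}_+(0,1).$$
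Fix $K\ge2$, and let $\mathcal S_K$ be the set of unit-diagonal matrices with $0\prec\Omega\preceq KI$. For fixed $\alpha\in(0,1]$ we study
$$\Pi_{n,\alpha}(d\Omega)\propto \mathbf 1_{\mathcal S_K}(\Omega)\,\det(\Omega)^{\alpha n/2}e^{-\frac\alpha2{\rm tr}(Y\Omega Y^\top)}\,\Pi_{HS}(d\Omega)$$
and its mean $\hat\Omega$. Sagar et al. (2024) restrict the spectrum on both sides. We keep only the upper restriction, because our truth has an eigenvalue of order $1/p$.

## 3 Results

### 3.1 Exact loss of the tempered posterior

**Assumption 1 (Dimension).** The ratio $p/n$ is bounded away from zero and infinity.

**Assumption 2 (One factor).** $\Omega_0^{-1}=\Psi+bb^\top$, where $\Psi={\rm diag}(\psi_i)\succ0$ and $b_0\le|b_i|\le\kappa b_0$ for constants $b_0>0$ and $1<\kappa<2$.

Assumption 1 allows $p>n$. Assumption 2 covers every fixed positive equicorrelation, after rescaling to unit diagonal. For large $n$ the truth belongs to $\mathcal S_K$.

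Put
$$g(h)=\frac2\pi\Big(h\int_0^he^{x^2/2}dx-e^{h^2/2}\Big),$$
$$\Gamma(b)=\max\Big\{\frac2p\sum_ib_i^2t_i:\ t\in\mathbb R^p,\ \sum_{i<j}g\big(b_ib_j(t_i+t_j)\big)\le0\Big\}.$$
The function $g$ is even and strongly convex, with $g(0)<0$, so $\Gamma(b)\asymp1$. If the $|b_i|$ are equal, symmetry shows that $\Gamma(b)$ is the positive zero $\gamma_0=1.3069\ldots$ of $g$. Let $\gamma_1\approx1.377$ be the positive solution of $\gamma\int_0^\gamma x^{-1}\sinh x\,dx=\cosh\gamma$.

**Theorem 1.** *Under Assumptions 1 and 2 there is a deterministic sequence $\varepsilon_n$ such that, for every $\delta>0$,*
$$\Pi_{n,\alpha}\left(\Big|\frac{\|\Omega-\Omega_0\|_F^2}{\varepsilon_n}-1\Big|+\Big|\frac{4\mathcal K(P_{\Omega_0},P_\Omega)}{\varepsilon_n}-1\Big|>\delta\right)\to0\quad\text{in probability.}$$

1. *For $\alpha<1$ one may take $\displaystyle\varepsilon_n=\frac{\Gamma(b)\,p}{\sqrt{\alpha(1-\alpha)n}}$.*
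2. *For $\alpha=1$ one has $\varepsilon_n\asymp p\sqrt{\log n/n}$. If the $|b_i|$ are equal, one may take $\varepsilon_n=\tanh(\gamma_1)\,p\sqrt{\log n/n}$.*

**Remark 1.** The loss is minimized at exactly $\alpha=1/2$. Since $\Gamma(cb)=\Gamma(b)$, the constant does not depend on the strength of the factor.

The scale $p/\sqrt n$ can be guessed from spectral sparsification (Batson et al., 2012), which Echave-Sustaeta Rodríguez et al. (2026) apply to totally positive Gaussian models. Using $k$ edges per node gives an approximation error of about $p/k$ and an estimation cost of about $pk/n$. This heuristic gives neither a lower bound nor the dependence on $\alpha$.

**Remark 2.** The posterior without the upper restriction, conditioned on $\Omega\preceq KI$, is $\Pi_{n,\alpha}$. Off that event, $\|\Omega-\Omega_0\|_F\ge K-2$. As $K$ is arbitrary, its Frobenius error also diverges, although $\|I-\Omega_0\|_F=O(1)$. Thus the Frobenius oracle inequality in Section 3.3 of Mai (2024) needs the lower bound on the spectrum of $\Omega_0$ that its proof uses.

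### 3.2 Rates for the mean estimator

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $R_n$ be either $\mathcal K(P_{\Omega_0},P_{\hat\Omega})$ or $\|\hat\Omega-\Omega_0\|_F^2$. Then w.h.p.*
$$\begin{aligned}
R_n&\le(\log n)^C&&\text{if }\alpha<1/2,\\
R_n&\le e^{C\sqrt{\log n}}&&\text{if }\alpha=1/2,\\
R_n&=n^{1-\frac1{2\alpha}}\,e^{O(\sqrt{\log n})}&&\text{if }1/2<\alpha\le1.
\end{aligned}$$

The last line is a two-sided bound. For comparison, the identity matrix has Kullback–Leibler loss of order $n$, while the parametric scale for $p$ unknown loadings is $p/n\asymp1$. For $\alpha<1/2$ the posterior mean reaches this scale up to logarithms, although the prior has no factor component. The usual passage from draws to the mean by Jensen's inequality gives nothing below $\sqrt n$.

### 3.3 Structure of the posterior

Both theorems follow from a comparison with independent normal means problems. Set
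$$N=\alpha n,\qquad\theta_e=-\sqrt N\omega_e,\qquad u=\sqrt N\tau,\qquad\sigma_e=u\lambda_e,\qquad\bar u=L^5/\sqrt n.$$
Let $\nu_{u,h}$ be the posterior of $(\sigma,\theta)$ given one observation $h\sim\mathcal N(\theta,1)$, under the horseshoe prior with scale $u$. The variables $h_e$, defined in (4) below, are rescaled noise covariances plus bounded deterministic shifts. Let $Q$ be the law under which $u$ has its prior distribution and, given $u$, the edges have law $\nu_u=\bigotimes_e\nu_{u,h_e}$.

**Theorem 3.** *Under Assumptions 1 and 2, w.h.p. $\Pi_{n,\alpha}(u>\bar u)\le e^{-n}$, and the posterior law $\rho$ of $(u,\sigma,\theta)$ given $u\le\bar u$ satisfies $\mathcal K(\rho,Q)=\tilde O(n)$.*

Under $\nu_u$ with $u\asymp n^{-1/2}$, roughly $n^{3/2}$ entries of $\Omega$ have size $n^{-1/2}$, whereas every true off-diagonal entry is $O(1/n)$. The error $\tilde O(n)$ is therefore small on the scale of the problem. The statement is in the spirit of mean-field approximation (Chatterjee and Dembo, 2016; Mukherjee and Sen, 2022). The main difficulties here are the log determinant and the fact that the posterior lies next to the boundary of the positive definite cone.

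## 4 Numerical examples

We ran no new simulations. The table places our values for equicorrelated data beside the errors in the dense Gaussian setting of Mai (2024, Table 1).

| $\alpha$ | 1 | 0.9 | 0.5 | 0.1 |
|---|---|---|---|---|
| $\varepsilon_n\sqrt n/p$ (Theorem 1) | $0.88\sqrt{\log n}$ | 4.36 | 2.61 | 4.36 |
| Exponent of $n$ (Theorem 2) | 1/2 | 4/9 | 0 | 0 |
| Reported mean squared error | 0.013 | 0.011 | 0.003 | 0.015 |

The improvement from $\alpha=1$ to $\alpha=1/2$ agrees with the asymptotic ordering in both theorems. The comparison is only qualitative: the experiment has $n=30$, its precision matrix is not scaled to unit diagonal, and Theorem 2 does not rank the powers $\alpha\le1/2$.

## 5 Conclusion

Under a common factor, tempering improves the graphical horseshoe even though the likelihood is correct. It removes a factor $\sqrt{\log n}$ from the loss of posterior draws, and a factor $n^{1/2+o(1)}$ from the loss of the posterior mean.

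Our proofs use the upper spectral restriction, proportional dimension, and a single factor with comparable loadings. We have not proved the exact rates without these conditions.

## Appendix A. Proofs

### A.1 Preliminaries

Changing the signs of variables, we may assume $b_i>0$. Each variable has conditional variance one given the others, so
$$1=\psi_i+\frac{b_i^2}{1+\sum_{j\ne i}b_j^2/\psi_j}.$$
Hence $1-C/n\le\psi_i\le1$, and the off-diagonal entries of $\Omega_0$ are $O(1/n)$. For $\Omega=I+A\in\mathcal S_K$ it follows that
$$\|\Omega-\Omega_0\|_F=\|A\|_F+O(1),\qquad2\mathcal K(P_{\Omega_0},P_\Omega)=b^\top\Omega b-\log\det\Omega+O(L).\tag1$$
Note that $\|A\|_F^2=2|\theta|^2/N$.

**The log determinant.** Let $r(x)=\log(1+x)-x+x^2/2$ and $a=L^{-2}$. Define $f$ by $f(0)=f'(0)=0$ and $f''(x)=r''(\max(-a,\min(x,a)))$. Then $|f(x)|\le Cax^2$. For a symmetric matrix $X$ with eigenvalues $x_l$, put
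$$U_a(X)=\sum_l(|x_l|-a)_+^2=\min_{\|T\|\le a}\|X-T\|_F^2 .$$
The function $\chi(x)=f(x)+\frac12(1-K^{-2})(|x|-a)_+^2-r(x)$ is convex and nonnegative on $(-1,K-1]$, as its second derivative shows. Since ${\rm tr}A=0$, on $\mathcal S_K$ we have
$$\begin{gathered}-\log\det\Omega=\tfrac12\|A\|_F^2-{\rm tr}\,r(A),\\ {\rm tr}\,r(A)={\rm tr}f(A)+\tfrac12(1-K^{-2})U_a(A)-{\rm tr}\,\chi(A),\end{gathered}\tag2$$
$$\|A\|_F^2/(2K^2)\le-\log\det\Omega\le\|A\|_F^2+{\rm tr}\,\chi(A).\tag3$$

**The data.** Write $Y=Fb^\top+E$, where $F\sim\mathcal N(0,I_n)$ and $E$ has independent $\mathcal N(0,\Psi)$ rows. Rotate $\mathbb R^n$ so that $F$ lies on the positive first axis. The first row of $Y$ becomes $\sqrt n\,\hat b^\top$, with $|\hat b-b|^2\le L$ w.h.p. The other rows are independent $\mathcal N(0,\Psi)$ and form a matrix $Z$ with columns $Z_i$.

Let $s=(1-\alpha)^{-1/2}$ if $\alpha<1$, and $s=\sqrt L$ if $\alpha=1$. With $u_*$ and $t$ from Lemma 2, define
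$$y_e=\sqrt{\alpha/n}\,\langle Z_i,Z_j\rangle,\qquad\mu_e=b_ib_j(t_i+t_j),\qquad h_e=y_e+\mu_e/s,\qquad\eta_i=b_it_i/s,\tag4$$
and $q_e=\min(1,\bar ue^{h_e^2/2})$.

**The scalar problem.** Let $m_u(h)$ be the prior mean of $e^{h\theta-\theta^2/2}$ given $u$, and let $w=\sigma^2/(1+\sigma^2)$. Under $\nu_{u,h}$ we have $\theta=wh+\sqrt w\,\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $w$, and $w$ has density
$$\frac{u}{\pi m_u(h)}\,\frac{e^{wh^2/2}\,w^{-1/2}}{w+u^2(1-w)},\qquad0<w<1.\tag5$$
Set $G=g$ if $\alpha<1$. If $\alpha=1$, set $c_1=\sqrt{2/\pi^3}$ and
$$G(\mu)=2c_1\Big(\int_0^1\frac{\cosh\mu x-1}{x^2}dx-1\Big).$$
In both cases $G$ is even, $G(0)<0$, $G''\ge c$, and $G'(\mu)/\mu$ increases on $(0,\infty)$.

We repeatedly use the entropy inequality $\mathbb E_\rho X\le\mathcal K(\rho,\nu)+\log\mathbb E_\nu e^X$. The lemmas are proved in Section A.5.

### A.2 Proof of Theorem 3

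Put $\mathcal E=\det(\Omega)^{N/2}e^{\langle y,\theta\rangle}$. The tempered likelihood is proportional to
$$\mathcal E\,e^{-\frac N2\hat b^\top\Omega\hat b}=e^{-\sqrt N\langle\eta,b\rangle}\,e^{\langle h,\theta\rangle-|\theta|^2/2}\,e^W,\tag6$$
where
$$W=\tfrac N2{\rm tr}\,r(A)-\tfrac N2\hat b^\top\Omega\hat b+\sqrt N\eta^\top\Omega b.$$
Thus the posterior has density $\mathbf 1_{\mathcal S_K}e^{\Lambda(u)+W}/\mathcal Z$ with respect to $Q$, where $\Lambda(u)=\sum_e\log m_u(h_e)$. On $\mathcal S_K$,
$$|\sqrt N\eta^\top\Omega b|\le\tfrac N8b^\top\Omega b+2K|\eta|^2.\tag7$$
Together with $|\hat b-b|^2\le L$, this gives
$$-2Nb^\top\Omega b-\tilde O(n)\le W-\tfrac N2{\rm tr}\,r(A)\le-\tfrac N8b^\top\Omega b+\tilde O(n).\tag8$$

**Step 1: the normalizing constant.** The interval $[u_*,u_*(1+1/d)]$ has prior mass at least $n^{-C}$. On it, the prior density of $\sigma$ given $u$ is at least $e^{-1}$ times its value at $u_*$. Lemma 4 and (8) therefore give, w.h.p.,
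$$\log\mathcal Z\ge\Lambda(u_*)-\tilde O(n).\tag9$$
Since $m_u\ge1-u$, the prior integral of (6) over $\mathcal S_K$ is at least $e^{-Cn^{3/2}}$.

**Step 2: large $u$.** For fixed $\Omega\in\mathcal S_K$, let $A'=\Psi^{1/2}A\Psi^{1/2}$. The matrix $I+A'$ is the Hadamard product of $\Omega$ with a correlation matrix. Concavity of $\log\det$ and Oppenheim's inequality give
$$\det(I+\alpha A')\ge\det(I+A')^\alpha\ge\det(\Omega)^\alpha.$$
As $\det\Omega\le1$,
$$\mathbb E\,\mathcal E=\det(\Omega)^{N/2}\det(I+\alpha A')^{-(n-1)/2}\le1.$$

Fix $u>\bar u$, and put $k=d\min(u,1)$ and $T=\sum_e\min(|\theta_e|,1)$. The prior probability that $|\theta_e|>x$ is at most $Cu/x$, and for $x\ge1$ it is at least $c\min(u,1)/x$. Under the prior, therefore, $\mathbb Ee^T\le e^{CkL}$ and $\mathbb Ee^{-\lambda|\theta|^2}\le e^{-ck\sqrt\lambda}$ for $0<\lambda\le1$. Taking $\sqrt\lambda$ to be a small multiple of $L^{-4}$ shows that
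$$\{T>kL^2\}\cup\{|\theta|^2\le kL^4\}$$
has prior probability at most $2e^{-ck/L^4}$.

Off this set, when $\max|y_e|\le C\sqrt L$, inequality (3) gives
$$\log\mathcal E\le C\sqrt L\,(T+\sqrt T|\theta|)-c|\theta|^2\le-k.$$
Since $k\ge cn^{3/2}L^5$, Fubini's theorem and Markov's inequality show that w.h.p. the prior integral of (6) over $\mathcal S_K\cap\{u>\bar u\}$ is at most $e^{-cn^{3/2}L}$. With Step 1, this proves the first assertion.

**Step 3: entropy.** Lemmas 1(a), 2 and 3(a) give $u_*\Lambda'(u_*)=\tilde O(n)$ w.h.p. Lemma 1(a) also gives $\Lambda''\le CdL$ on $(0,\bar u]$. Hence $\Lambda(u)\le\Lambda(u_*)+\tilde O(n)$ on this interval.

The divergence $H=\mathcal K(\rho,Q)$ is finite, because the density is bounded. By (2), (8) and (9),
$$H\le\mathbb E_\rho\Big[\tfrac N2{\rm tr}f(A)+(1-K^{-2})\tfrac N4U_a(A)-\tfrac N2{\rm tr}\,\chi(A)-\tfrac N8b^\top\Omega b\Big]+\tilde O(n).$$
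Apply Lemma 5 conditionally on $u$, with $\delta=K^{-2}/4$, and use the chain rule for entropy. The first two terms contribute at most $(1-K^{-2}/2)H+\tilde O(n)$. Rearranging, and using Lemma 5 once more, we obtain
$$H=\tilde O(n),\qquad\mathbb E_\rho\big[b^\top\Omega b+{\rm tr}\,\chi(A)+U_a(A)\big]=\tilde O(1).\tag{10}$$
∎

### A.3 Proof of Theorem 1

It suffices to work under $\rho$. Let $S_1=|\theta|^2$ and $S_2=\sum_e\mu_e\theta_e/s$. Since $\sqrt N\eta^\top\Omega b=\sqrt N\langle\eta,b\rangle-S_2$, (7) and (10) give, in $\rho$-probability,
$$S_2=(1+o(1))\frac{\sqrt N}s\sum_ib_i^2t_i\asymp\frac{n^{3/2}}s.\tag{11}$$

By Lemmas 1 and 3, w.h.p. $\sum_e\nu_u(w_e)=\tilde O(n^{3/2})$ for all $u\le\bar u$. Also $\nu_u(\theta_e^{2k})\le k!(CL)^k\nu_u(w_e)$ for $k\ge1$. Bernstein's inequality then yields
$$\nu_u\big(|S_j-\nu_u(S_j)|>n^{7/5}\big)\le e^{-n^{6/5}},\qquad j=1,2.$$
For every event $B$ we have $\rho(B)\le(H+\log2)/\log(1/Q(B))$. Hence $|S_j-\nu_u(S_j)|\le n^{7/5}$ with $\rho$-probability tending to one.

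Put $u_-=n^{-1/2}L^{-3}$. W.h.p., uniformly in $u\in[u_-,\bar u]$,
$$\nu_u(S_1)=us\Big(\sum_eG''(\mu_e)+o(n^2)\Big),\qquad\nu_u(S_2)=\frac us\Big(\sum_e\mu_eG'(\mu_e)+o(n^2)\Big).\tag{12}$$
To see this, apply Lemmas 1(b) and 3(a) on a geometric grid of ratio $1+n^{-1/10}$. Between grid points the density (5) changes by a factor $1+O(n^{-1/10})$, so each left side changes by $\tilde O(n^{7/5})$.

For $u<u_-$, monotonicity in Lemma 1(a) gives
$$|\nu_u(S_2)|\le C\sqrt L\,\nu_{u_-}(S_1)=O(n^{3/2}L^{-2}).$$
This is incompatible with (11), so $\rho(u\ge u_-)\to1$. Both sums in (12) are of order $n^2$. Eliminating $u$ from (11) and (12), we find $\|A\|_F^2=(1+o(1))\varepsilon_n$, where
$$\varepsilon_n=\frac{2s}{\sqrt N}\Big(\sum_ib_i^2t_i\Big)\frac{\sum_eG''(\mu_e)}{\sum_e\mu_eG'(\mu_e)}\asymp\frac{sp}{\sqrt n}.$$

For $\alpha<1$, we have $g''(\mu)=\mu g'(\mu)-g(\mu)$. By Lemma 2 the ratio tends to one, and $2\sum_i b_i^2t_i=p(\Gamma(b)+o(1))$.

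For $\alpha=1$ and equal loadings, Lemma 2 shows that the common value of $\mu_e$ tends to the positive zero of $G$. Integration by parts identifies this zero as $\gamma_1$ and gives $G''(\gamma_1)/G'(\gamma_1)=\tanh\gamma_1$.

Finally, (1), (2) and (10) convert the estimate for $\|A\|_F^2$ into both assertions. ∎

### A.4 Proof of Theorem 2

Write $\mathbb E_\rho\Omega=I+\tilde A$. By Theorem 3,
$$\|\hat\Omega-I-\tilde A\|\le Ke^{-n},\qquad\hat\Omega\succeq(1-e^{-n})(I+\tilde A).$$
Jensen's inequality and (10) give ${\rm tr}\,\chi(\tilde A)+b^\top(I+\tilde A)b=\tilde O(1)$. By (1) and (3), for both losses,
$$c\|\tilde A\|_F^2-\tilde O(1)\le R_n\le C\|\tilde A\|_F^2+\tilde O(1).$$

Under $\nu_u$ the $\theta_e$ are independent and sub-Gaussian with variance proxy $CL$. The entropy inequality, applied to linear functions, gives
$$|\mathbb E_\rho[\theta\mid u]-\nu_u(\theta)|^2\le CL\,\mathcal K(\rho(\cdot\mid u),\nu_u).$$
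So the vector $v$ with entries $v_e=h_e\int\nu_u(w_e)\,\rho(du)$ satisfies $|\mathbb E_\rho\theta-v|^2=\tilde O(n)$. Consequently
$$c|v|^2/n-\tilde O(1)\le R_n\le C|v|^2/n+\tilde O(1).\tag{13}$$

**Upper bounds.** We have $|v_e|\le L^Cq_e$. Suppose first that $y_e\sim\mathcal N(0,\alpha)$. For $\alpha<1/2$, the mean of $q_e^2$ is $O(\bar u^2)$. For $\alpha\ge1/2$, use $q_e^2\le\bar u^{1/\alpha}e^{h_e^2/(2\alpha)}$ on $|y_e|\le C\sqrt L$; this bounds the mean by $n^{-1/(2\alpha)}e^{C\sqrt L}$. Lemma 3(a) transfers these estimates to $\sum_eq_e^2$ with error $\tilde O(n)$. Now (13) gives all three upper bounds.

**Lower bound.** Let $\alpha>1/2$, $u\in[u_-,\bar u]$ and $\sqrt L+1\le|h|\le C\sqrt L$. Before division by $m_u(h)$, the density (5) gives $[1/2,1]$ mass at least $cue^{h^2/2}/h^2$. It gives $[0,1/2]$ mass at most $1+Cuh^2e^{h^2/4}$. The first mass dominates, so $\nu_{u,h}(w)\ge1/4$.

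Since $\rho(u\ge u_-)\to1$, every edge with $|h_e|\ge\sqrt L+1$ has $|v_e|\ge1$. The indicator of this event is at most $q_e$, so Lemma 3(a) applies. It shows that there are at least $n^{2-1/(2\alpha)}e^{-C\sqrt L}-\tilde O(n)$ such edges. The lower bound follows from (13). ∎

### A.5 Auxiliary lemmas

Expansions related to the first lemma were obtained for the untempered normal means model by van der Pas et al. (2017).

**Lemma 1.**

*(a) For small $u$ and all $h$, we have $m_u(h)\ge1-u$, $\nu_{u,h}(w)\ge cu$, and*
$$\nu_{u,h}(\sqrt w)\le Cu\log(1/u)e^{h^2/2},$$
$$|u\partial_u\log m_u|\le\min(1,Cue^{h^2/2}),\qquad\partial_u^2\log m_u\le C(1+h^2e^{u^2h^2/2}).$$
*The law of $w$ is stochastically increasing in $u$.*

*(b) Let $h\sim\mathcal N(\mu/s,\alpha)$. Uniformly for bounded $\mu$ and $L^{-3}\le\sqrt n\,u\le L^5$,*
$$\mathbb E\log m_u(h)=\frac us(G(\mu)+o(1)),$$
$$\mathbb E\nu_{u,h}(\theta)=u(G'(\mu)+o(1)),\qquad\mathbb E\nu_{u,h}(\theta^2)=us(G''(\mu)+o(1)).$$

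*Proof.* (a) We have $m_u(h)\ge m_u(0)=\frac2\pi\arccos(u)/\sqrt{1-u^2}\ge1-u$. The moment bounds follow from (5), which also has monotone likelihood ratio in $u$.

Expand $e^{wh^2/2}$ in (5). Uniformly in $k\ge1$,
$$\int_0^1\frac{w^{k-1/2}\,dw}{w+u^2(1-w)}=\frac{1+O(u)}{k-1/2}.$$
Indeed, $w/(w+u^2(1-w))$ increases in $w$, so $k=1$ is the worst case. Summing the series gives
$$m_u=1+ug+O(u^2(1+|g|)),\qquad\partial_h^2m_u=(1+O(u))\,ug''.\tag{14}$$
Here $g''(h)=\frac2\pi e^{h^2/2}$, and $g(h)\sim g''(h)/h^2$ at infinity.

For the derivatives in $u$, put $k_u(\sigma)=u/(u^2+\sigma^2)$. Then $|u\partial_uk_u|\le k_u$, which gives $|u\partial_u\log m_u|\le1$, and $\partial_u^2k_u\le2u^{-3}\mathbf 1_{\sigma\le u}$. The remaining bounds follow on writing
$$m_u(h)-m_u(0)=\frac2\pi\int_0^\infty k_u(\sigma)F(\sigma)\,d\sigma,\qquad0\le F(\sigma)\le e^{\sigma^2h^2/2}-1.$$

(b) The second formula follows from the first by convexity in $\mu$. For the third we use $\nu_{u,h}(\theta^2)=\partial_h^2m_u/m_u$.

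Let $\alpha<1$. A Gaussian integral gives $\mathbb Eg''(h)=sg''(\mu)$. At $\mu=0$, the identity $g=hg'-g''$ and Gaussian integration by parts give $\mathbb Eg(h)=g(0)/s$. By evenness, $\mathbb Eg(h)=g(\mu)/s$ for all $\mu$. Now use (14) and dominated convergence, with envelope $Ce^{h^2/2}$.

Let $\alpha=1$. Put $\zeta=\sqrt{2\log(1/u)}\sim s$, and let $\phi$ be the standard normal density. On $|h|>\zeta$, substitute $x=(h^2-\zeta^2)/2$. There
$$|\log m_u|\le Ce^{x/2}/\zeta,\qquad\nu_{u,h}(\theta^2)\le\min(Ce^x,1+h^2)\le C|h|e^{x/2},$$
and the law of $h$ is bounded by $Cue^{-3x/4}dx/|h|$. This region contributes $O(u/\zeta^2)$ to the first expectation and $O(u)$ to the third. Both are negligible.

On $|h|\le\zeta$ we have $u|g|\le C/\zeta^2$. By (14), the third expectation is asymptotic to $c_1u\int_{-\zeta}^\zeta\cosh(\mu h/s)\,dh$, as required. Up to $o(u/s)$, the first is
$$u\int_{-\zeta}^\zeta g(h)\phi(h)\cosh(\mu h/s)\,dh.$$
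Since $g\phi=-(g'\phi)'$ has integral zero over $\mathbb R$, this equals
$$u\int_{|h|\le\zeta}g\phi\,(\cosh(\mu h/s)-1)\,dh-u\int_{|h|>\zeta}g\phi\,dh.$$
The asymptotic $g\phi\sim c_1h^{-2}$ finishes the proof. ∎

**Lemma 2.** *There are deterministic $u_*\asymp n^{-1/2}$ and $t\in[c,C]^p$ with the following properties. Let $h\sim\mathcal N(\mu_e/s,\alpha)$, $\ell_e(u)=\mathbb E\log m_u(h)$ and $\bar\theta_e=\mathbb E\nu_{u_*,h}(\theta)$. Then*
$$\sum_{j\ne i}\bar\theta_{ij}b_j=\sqrt Nb_i\ \text{ for all }i,\qquad\sum_e\ell_e'(u_*)=0,\qquad\sum_eG(\mu_e)=o(n^2).$$
*If $\alpha<1$, then $\frac2p\sum_i b_i^2t_i=\Gamma(b)+o(1)$. If the $b_i$ are equal, so are the $t_i$.*

*Proof.* For $u=v\sqrt N/p$, $v\in[1/V,V]$ and $t\in[-T,T]^p$, set
$$\Phi(v,t)=\frac s{p\sqrt N}\sum_e\ell_e(u)-\frac1p\sum_ib_i^2t_i=\frac v{p^2}\sum_eG(\mu_e)-\frac1p\sum_ib_i^2t_i+o(1).$$
This function is strictly convex in $t$. Choose $v$ to maximize $\min_t\Phi(v,t)$, and let $t$ be the corresponding minimizer. Its uniqueness gives the assertion on equal loadings.

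*The point is interior.* Since $\sum_e\mu_e^2\ge cp|t|^2$, we have $\min_t\Phi(1,t)\ge-C_0$, with $C_0$ independent of $V$ and $T$. Fix $t_0$ with $b_0^2t_0>C_0+2$. For large $V$ and $T\ge t_0$, both $\Phi(1/V,t_0\mathbf 1)$ and $\Phi(V,0)$ lie below $-C_0$. So $v$ is interior.

Next, $\Phi(v,t)\le\Phi(v,0)$ implies $|t|^2\le C(V)p$. Thus half of the coordinates are bounded independently of $T$. Moreover,
$$p\,\partial_{t_i}\Phi=b_i^2(F_i-1)+o(1),\qquad F_i=\frac v{pb_i}\sum_{j\ne i}b_jG'(\mu_{ij}).$$
If $t_i=\pm T$, all terms of $\pm F_i$ are nonnegative, and $\pm F_i>2$ for large $T$. This contradicts minimality, so $t$ is interior.

Stationarity in $t$ is the first identity, and the envelope theorem gives the second. By Lemma 1(a), $\sum_e\ell_e(u)\le\sum_e\ell_e(u_*)+O(n)$ at $u=u_*/2$ and at $u=2u_*$. Lemma 1(b) then gives the third.

*Positivity.* Let $t_i$ be the smallest and $t_k$ the largest coordinate. All $F_j$ equal $1+o(1)$, so $t_k\ge c$ and $t_i+t_k>0$. Suppose that $t_i\le(2/\kappa-1)t_k$. Then $t_i+t_j\le(t_k+t_j)/\kappa$ for every $j$. Since $b_i\le\kappa b_k$ and $G'(\mu)/\mu$ increases, we get $F_i\le F_k/\kappa+o(1)$, a contradiction. As $\kappa<2$, it follows that $t_i\ge c$.

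*The value.* Let $\alpha<1$. For each fixed $\delta\in(0,1)$, convexity and $g(0)<0$ make $(1-\delta)t$ feasible in the definition of $\Gamma(b)$ for large $n$. Conversely, any feasible $t'$ has $|t'|^2\le Cp$, and convexity gives
$$0\ge\sum_eg(\mu_e)+\frac pv\sum_ib_i^2F_i(t_i'-t_i).$$
Hence $\sum_i b_i^2t_i'\le\sum_i b_i^2t_i+o(p)$. ∎

**Lemma 3.** *Suppose that, given $Z$, the variables $X_e$ are independent, that the conditional law of $X_e$ depends on $Z$ only through $y_e$, and that*
$$\mathbb E[|X_e|^k\mid Z]\le L^C(1+|h_e|)^Cq_e,\qquad1\le k\le6.$$
*Let $\bar X_e$ be the mean of $X_e$ when $y_e\sim\mathcal N(0,\alpha)$. Then $\bar X_e=\tilde O(n^{-1/2})$, and:*

*(a) $\sum_e(X_e-\bar X_e)=\tilde O(n)$ with probability at least $1-n^{-1/3}$.*

*(b) For a deterministic vector $z$ with bounded entries, w.h.p.*
$$|(X-\bar X)z|^2=\tilde O(n^{3/2}),\qquad\|X-\bar X\|+\|(X-\bar X)z\|_\infty=\tilde O(n^{5/12}).$$

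*(c) W.h.p. $\max_e|h_e|\le C\sqrt L$, $\max_i\sum_jq_{ij}=\tilde O(\sqrt n)$, and*
$$\mathbb E_{\nu_u}\big[|{\rm tr}B^3|+{\rm tr}B^4\big]=\tilde O(1)$$
*for all $u\le\bar u$ and all $B$ with $|B_e|\le\sqrt{w_e/N}(|h_e|+|\xi_e|)$.*

*Proof.* For $y_e\sim\mathcal N(0,\alpha)$, the mean of $(1+|h_e|)^Cq_e$ is $\tilde O(n^{-1/2})$. When $\alpha=1$, this follows by splitting at $|h|=\sqrt L$ and using $\mu_e/s=O(L^{-1/2})$.

Fix at most six vertices and reveal their columns in order. Outside an event of probability $n^{-100}$, each new group of $y_e$ is conditionally centred Gaussian with covariance $\alpha I+O(\sqrt{L/n})$. On the box $\max|y_e|\le C\sqrt L$, its density is therefore $1+\tilde O(n^{-1/2})$ times that of independent $\mathcal N(0,\alpha)$ variables $y_e^\circ$. Consequently, for a function $F$ of these edges with $|F(y)|\le L^C(1+|y|)^C$,
$$|\mathbb EF(y)-\mathbb EF(y^\circ)|\le\tilde O(n^{-1/2})\,\mathbb E|F(y^\circ)|+n^{-20}.\tag{15}$$

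So $X_e-\bar X_e$ has mean $\tilde O(n^{-1})$ and second moment $\tilde O(n^{-1/2})$. The mixed moment for two adjacent edges is $\tilde O(n^{-3/2})$, and disjoint edges are independent. The sum in (a) thus has mean $\tilde O(n)$ and variance $\tilde O(n^{3/2})$, which proves (a). The same moments give the first bound in (b).

Expand ${\rm tr}(X-\bar X)^6$ over closed walks. Walks of a given shape with $v$ vertices and $m$ distinct edges contribute $\tilde O(n^{v-m/2})$ in absolute value. If no edge is used exactly once, then $m\le3$ and $v\le m+1$, which gives $\tilde O(n^{5/2})$. Otherwise the walk contains a cycle, so $v\le m\le6$. Its expectation under $y^\circ$ vanishes, and (15) again gives $\tilde O(n^{5/2})$. This bounds the operator norm.

Given $Z_i$, the entries in row $i$ are independent. For typical $Z_i$, the $i$th coordinate of $(X-\bar X)z$ has conditional mean $\tilde O(1)$. By Rosenthal's inequality its sixth central moment is $\tilde O(n^{3/2})$. A union bound completes (b).

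The first claim of (c) is a Gaussian tail bound, and the second is (b) with $X=q$. By Lemma 1(a), each closed walk in the last claim contributes at most $L^CN^{-k/2}\prod q_e$, where $k\in\{3,4\}$ is its length and the product runs over its distinct edges. Each shape has $v-m/2\le k/2$. Markov's inequality and (15) finish the proof. ∎

**Lemma 4.** *W.h.p.,*
$$\nu_{u_*}\big(\Omega\in\mathcal S_K,\ b^\top\Omega b\le C,\ {\rm tr}\,r(A)\ge-L^C\big)\ge e^{-\tilde O(n)}.$$

*Proof.* Let $\Theta=-\sqrt NA$. Given $w$, the vector $\Theta b$ is Gaussian with mean $(w_eh_e)_e\,b$ and covariance
$$\mathcal L={\rm diag}\Big(\sum_jw_{ij}b_j^2\Big)+(w_{ij}b_ib_j)_{ij},\qquad x^\top\mathcal Lx=\sum_ew_e(x_ib_j+x_jb_i)^2.$$
Apply Lemma 3(b) to $w_e$, $w_eh_e$ and $\theta_e$, and Lemma 3(c) to $A$. W.h.p., the resulting bounds, including $|{\rm tr}A^3|+{\rm tr}A^4=\tilde O(1)$, hold on a set of $\nu_{u_*}$-probability at least $1/2$. We work on this set. Since $\bar w_e\ge cu_*$, we have $\mathcal L\succeq c\sqrt n\,I$.

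*Conditioning on $\Theta b$.* Let $z$ lie in the ball of radius $1/p$ around $\sqrt N(1-1/p)b$. By Lemma 2, $\bar\Theta b=\sqrt Nb$. So $z$ has squared distance $\tilde O(n^{3/2})$ both from $\Theta b$ and from its conditional mean. The conditional density of $\Theta b$ at $z$ is therefore at least $e^{-\tilde O(n)}$. The ball has volume at least $e^{-\tilde O(n)}$.

The law of $\Theta$ given $w$ and $\Theta b=z$ is that of $\Theta+\Delta$, where
$$\Delta_{ij}=w_{ij}(x_ib_j+x_jb_i),\qquad x=\mathcal L^{-1}(z-\Theta b).$$
It remains to show that $A^z=-(\Theta+\Delta)/\sqrt N$ belongs to the event of the lemma.

*Size of the correction.* We have $|x|^2=\tilde O(\sqrt n)$ and $\|\Delta\|_F^2\le2x^\top\mathcal Lx=\tilde O(n)$. The $i$th equation of $\mathcal Lx=z-\Theta b$ gives
$$c\sqrt n\,|x_i|\le\tilde O(n^{5/12})+C\Big(\sum_jw_{ij}\Big)^{1/2}|x|,$$
so $\|x\|_\infty=\tilde O(1)$. Thus
$$\|\Delta\|\le C\big(\|x\|_\infty\|w-\bar w\|+\|{\rm diag}(x)\bar w\|_F\big)=\tilde O(n^{5/12}).$$
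It follows that $\|A^z-\bar A\|=o(1)$, where $\bar A=-\bar\Theta/\sqrt N$.

*The spectrum.* Lemmas 1(b) and 2 give $-\bar A_e\asymp1/p$ and $\bar Ab=-b$. Therefore
$$v^\top(I\pm\bar A)v=\sum_e|\bar A_e|\,b_ib_j\,(v_i/b_i\mp v_j/b_j)^2.$$
So all eigenvalues of $\bar A$ except one lie in $[-1+c,1-c]$, and the same holds for $A^z$. The equation $A^zb=-z/\sqrt N$ places the remaining eigenvalue of $I+A^z$ in $[1/(2p),2/p]$. It also gives $b^\top(I+A^z)b\le C$.

Finally, $\|A^z-A\|_F=\tilde O(1)$. Hölder's inequality for Schatten norms then gives $|{\rm tr}(A^z)^3|+{\rm tr}(A^z)^4=\tilde O(1)$. On $[-1+c,1]$ we have $r(x)\ge x^3/3-Cx^4$, and the exceptional eigenvalue contributes $O(L)$. ∎

The next lemma is the central estimate. Its second bound must have leading constant arbitrarily close to one.

**Lemma 5.** *Fix $\delta>0$. W.h.p., for all $u\le\bar u$ and all laws $\rho$ with $H=\mathcal K(\rho,\nu_u)<\infty$,*
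$$\tfrac N2\mathbb E_\rho{\rm tr}f(A)\le\delta H+\tilde O(n),\qquad\tfrac N4\mathbb E_\rho U_a(A)\le(1+\delta)H+\tilde O(n).$$

*Proof.* Use the coordinates $X_e=(w_e,\xi_e)$. We use Marton's transport inequality for product measures (Marton, 1996; Samson, 2000). It provides a coupling of $X\sim\rho$ and $X'\sim\nu_u$ with
$$\mathbb E\sum_e\mathbb P(X_e\ne X_e'\mid X)^2\le2H,$$
and a second coupling for which the same bound holds with conditioning on $X'$. Primes denote functions of $X'$.

Let $o_e=(|\theta_e|-C\sqrt L)_+$ with $C$ large. Then $\mathbb E_{\nu_u}e^{|o|^2/4}\le2$, so $\mathbb E_\rho|o|^2\le4(H+1)$. Also
$$|\theta_e-\theta_e'|\le2C\sqrt L\,\mathbf 1_{X_e\ne X_e'}+o_e+o_e'.$$
For the respective couplings we obtain
$$\mathbb E\|A-\mathbb E[A'\mid X]\|_F^2\le D^2,\qquad\mathbb E\|A'-\mathbb E[A\mid X']\|_F^2\le D^2,\tag{16}$$
where $D^2=CL(H+1)/N$.

**First bound.** As in Guionnet and Zeitouni (2000), we use a difference of convex functions. Write $f=f_+-f_-$, where $f_+=f\mathbf 1_{x>0}$ and $f_-=-f\mathbf 1_{x<0}$. Both are convex, and
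$$f_\pm'(x)^2\le Cj(x),\qquad j(x)=\min(x^4,a^2x^2).$$
For all $x,z$ we have $j(x)\le16z^4+4a^2(x-z)^2$. Apply this to the ordered eigenvalues of $A$ and of $\mathbb E[A'\mid X]$. The Hoffman–Wielandt inequality, Jensen's inequality and Lemma 3(c) give
$$\mathbb E_\rho{\rm tr}\,j(A)\le\tilde O(1)+4a^2D^2.$$
Now use the tangent inequality for ${\rm tr}f_+$ at $A$ and for ${\rm tr}f_-$ at $A'$, with the respective couplings. By (16),
$$\mathbb E_\rho{\rm tr}f(A)\le\mathbb E_{\nu_u}{\rm tr}f(A)+CD\big(\tilde O(1)+aD\big).$$
Since $|f(x)-x^3/3|\le Cx^4/a$, Lemma 3(c) bounds the right side by $\tilde O(1)+CaD^2$. As $NaD^2=C(H+1)/L$, the first bound follows.

**Second bound.** Fix $\epsilon\in(0,1/10)$, and call $e$ *large* if $|y_e|>\epsilon\sqrt L$. Write $A=A_1+A_2+A_3$. Here $A_1$ has entries $-\sqrt{w_e/N}\,\xi_e$. The matrix $A_3$ has entries $-w_eh_e/\sqrt N$ on the large edges, and $A_2$ has these entries on the other edges.

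Put $T_2=\mathbb E_{\nu_u}A_2$, $T_3=\mathbb E[A_3'\mid X]$ and $a'=a/5$. The distance formula for $U_a$ gives, for any $\delta'>0$,
$$U_a(A)\le(1+\delta')U_{a'}(A_1)+C_{\delta'}\sum_{k=2,3}\big(U_{a'}(A_k-T_k)+U_{a'}(T_k)\big).$$
We bound the terms in turn.

*The terms $T_k$.* Since $U_{a'}(T)\le{\rm tr}\,T^4/a'^2$, Jensen's inequality and Lemma 3(c) give $\mathbb EU_{a'}(T_k)=\tilde O(1)$.

*The term $A_1$.* Lemma 6 and the entropy inequality give $\frac N4\mathbb E_\rho U_{a'}(A_1)\le(1+\delta')H+Cn$.

*The term $A_3-T_3$.* This matrix is supported on the large edges, its entries are at most $C\sqrt{L/n}$ in absolute value, and $\mathbb E\|A_3-T_3\|_F^2\le CLH/N$. Lemma 7 gives $N\,\mathbb EU_{a'}(A_3-T_3)\le CH/L+2N$.

*The term $A_2-T_2$.* On an edge that is not large, $|h_e|\le2\epsilon\sqrt L$ and $\nu_u(w_e)\le n^{-1/4}$. By symmetrization, the centred variable $w_eh_e$ is dominated in convex order by a symmetric variable equal to $\pm4\epsilon\sqrt L$ with total probability $n^{-1/4}$, and to zero otherwise.

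This variable is in turn dominated by $10\epsilon\,v_e\xi_e$, with $v_e\sim{\rm Bernoulli}(n^{-1/8})$, because $\mathbb P(|\xi|\ge0.4\sqrt L)\ge n^{-1/8}$. Convex order passes to independent coordinates. Lemma 6 with $\lambda=1/2$ therefore yields
$$\mathbb E_{\nu_u}\exp\{NU_{a'}(A_2-T_2)/(800\epsilon^2)\}\le e^{Cn}.$$
Hence $N\,\mathbb E_\rho U_{a'}(A_2-T_2)\le800\epsilon^2(H+Cn)$.

Choosing first $\delta'$ and then $\epsilon$ small completes the proof. ∎

The last two lemmas use the following bound (Tropp, 2012). If the $\xi_e$ are independent standard normal variables or independent signs, and the $c_e$ are fixed, then
$$\mathbb P\big(\|(c_e\xi_e)_e\|>x\big)\le2p\exp\Big(-\frac{x^2}{2\max_i\sum_jc_{ij}^2}\Big).\tag{17}$$

**Lemma 6.** *Let $v_e\in[0,1]$ and $\xi_e\sim\mathcal N(0,1)$ all be independent, with $\max_i\sum_j\mathbb Ev_{ij}\le n^{0.9}$. Put $B_e=\sqrt{v_e/N}\,\xi_e$. For fixed $\lambda\in(0,1)$ and any $a'\ge L^{-3}$,*
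$$\mathbb E\exp\{\lambda NU_{a'}(B)/4\}\le e^{Cn}.$$

*Proof.* Given $v$, the function $(NU_{a'}(B)/2)^{1/2}$ is 1-Lipschitz in $\xi$. By Gaussian concentration, the conditional expectation is at most $Ce^{Cm^2}$, where $m$ is a median of this function.

Put $d_i=\sum_jv_{ij}$ and $J=\{i:d_i>n^{0.95}\}$. By (17), deleting the edges that meet $J$ leaves a matrix of norm at most $a'$ with probability at least $0.9$. Markov's inequality for the deleted part gives $m^2\le10\sum_{i\in J}d_i$. Finally,
$$\mathbb Ee^{C\sum_{i\in J}d_i}\le\sum_{S\subseteq[p]}\mathbb Ee^{C\sum_{i\in S}(2d_i-n^{0.95})}\le\sum_{S\subseteq[p]}e^{|S|(C'n^{0.9}-Cn^{0.95})}\le2^p.$$
∎

The contraction step below is borrowed from matrix completion; see Negahban and Wainwright (2012).

**Lemma 7.** *Fix $\epsilon>0$, and put $\beta=C\sqrt{L/n}$ and $a'=a/5$. W.h.p., every symmetric $B$ supported on $\{e:|y_e|>\epsilon\sqrt L\}$ with $\max|B_e|\le\beta$ satisfies*
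$$U_{a'}(B)\le L^{-2}\|B\|_F^2+2.$$

*Proof.* We have
$$\tfrac12U_{a'}(B)=\max_M\big\{{\rm tr}(BM)-\tfrac12\|M\|_F^2-a'\|M\|_*\big\},$$
and the maximizer is symmetric with $\|M\|_*\le p^2$. Define
$$k(m)=\max_{|x|\le\beta}(xm-L^{-2}x^2/2),\qquad\iota(y)=(|y|-\epsilon\sqrt L+1)_+.$$
The function $k$ is $\beta$-Lipschitz, and $0\le k(m)\le L^2m^2/2$. Then $U_{a'}(B)\le L^{-2}\|B\|_F^2+2\Xi(y)$, where
$$\Xi(y)=\sup_{M=M^\top,\ \|M\|_*\le p^2}\Big\{\sum_{i\ne j}\iota(y_{ij})k(M_{ij})-\tfrac12\|M\|_F^2-a'\|M\|_*\Big\}.$$
The function $\Xi$ is nonnegative and convex. It suffices to show that $\Xi(y)\to0$ in probability.

*Reduction to independent entries.* Set the column $(y_{ij})_{i<j}$ to zero whenever $\|(Z_1,\dots,Z_{j-1})\|^2>C_2n$. By Assumption 1, for large $C_2$ this changes nothing w.h.p. Given the earlier $Z_i$, the modified column is centred Gaussian with covariance at most $C_2I$.

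Replace the columns by independent $\mathcal N(0,C_2I)$ vectors, from the last to the first. By Jensen's inequality, no replacement decreases $\mathbb E\Xi$. We may therefore assume that the $\iota_e=\iota(y_e)$ are independent, with $\mathbb E\iota_e+\mathbb E\iota_e^2\le n^{-c}$ for some $c\in(0,1)$.

*Contraction.* The contribution of the means $\mathbb E\iota_e$ is absorbed by $\frac12\|M\|_F^2$. Symmetrize the rest with independent signs $\epsilon_e$. The contraction principle, which holds with an arbitrary additive offset (Meir and Zhang, 2003), allows us to replace $k(M_e)$ by $\beta M_e$ in the expected supremum. This gives
$$\mathbb E\Xi\le p^2\,\mathbb E\big(2\beta\|(\epsilon_e\iota_e)_e\|-a'\big)_+.$$
By Bernstein's inequality, $\max_i\sum_j\iota_{ij}^2\le n^{1-c/2}$ outside an event of probability at most $e^{-n^{c'}}$. Inequality (17), with Cauchy–Schwarz on that event, shows that the right side tends to zero. ∎
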